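\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\title[Tail floors and coherent estimation]{Tail floors and the limits of law-invariant coherent estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathsf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\Mall}{\mathfrak M}
\newcommand{\Mcoh}{\mathfrak M^{\mathrm{coh}}}
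\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{abstract}
A floor on tail levels modifies the plug-in estimator of a coherent risk
without destroying coherence. We prove a lower bound which limits how much
better any law-invariant coherent estimator can be. It holds for every
law-invariant coherent risk, and for every class of non-negative losses that is
closed downwards in the stop-loss order and on which the risk is bounded. Take
$n$ independent observations and a failure probability $\delta\le1/16$, with
$\log(n/\delta)$ at most a small multiple of $n$. One floor, independent of the
risk, is minimax among law-invariant coherent estimators within a factor
$C\sqrt{\log(n/\delta)/\log(1/\delta)}$. This factor is bounded when $\delta$
is polynomially small, and an example shows that its order is optimal at
$\delta=1/16$. The proof dominates each such estimator, up to an additive term,
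by a floored estimator read off from its value at one test vector. For a range
of power distortions under a moment bound, with $\delta$ polynomially small, we
obtain the sharp constant and polynomial gaps between arbitrary, law-invariant
coherent and replication-consistent estimation.
\end{abstract}
\maketitle

\section{Introduction}

Aichele, Cialenco, Jelito and Pitera \cite{ACJP} ask that an estimator of risk
obey the axioms of \cite{ADEH} as a function of the sample. They call such a map
a coherent risk estimator (CRE). Kania \cite{Kania} shows that the families of
law-invariant CREs which are unaffected by replication of the sample are the
plug-in estimators of population risks. He also regularises the plug-in
estimator by a floor on tail levels, which amounts to replacing the largest
observed losses by their average. For losses in a fixed interval he decides when
uniform estimation is possible and bounds the error of the floored estimator.
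He asserts no statistical optimality, and leaves unbounded losses aside.

We determine how far this construction can be improved within the class of
law-invariant CREs. That class is large, since it consists of all suprema of
$L$-estimators with ordered probability weights. Nevertheless, a single number
attached to an estimator bounds both its overreaction to rare losses and its
underestimation of typical samples from below. A suitable floor attains the two
bounds together, up to a term controlled by the error that no estimator can
avoid.

Positive values denote losses, so our signs are opposite to those of
\cite{Kania}. For a law $P$ on $[0,\infty)$, write $S_P(x)=P((x,\infty))$ and let
$m(P)$ be its mean. A \emph{distortion} is a continuous, concave, non-decreasing
$g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Throughout, $\rho$ is a
law-invariant coherent risk, written as
\begin{equation}\label{eq:kusuoka}
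 \rho(P)=\sup_{g\in\cG}\int_0^\infty g(S_P(x))\,dx
\end{equation}
for a family $\cG$ of distortions. Its Bernoulli profile is
$c(t)=\sup_{g\in\cG}g(t)$. For $0<\varepsilon\le1$, the floored risk
$\rho^\varepsilon$ of \cite[Section~7]{Kania} is obtained by replacing each $g$
by $\min\{g(t),tg(\varepsilon)/\varepsilon\}$. For $L\ge1$, we let $\rho_L$ be
the risk obtained by replacing each $g$ by $\min\{g(t),Lt\}$. This floors each
distortion at its own level, where $g(\varepsilon)=L\varepsilon$, and leaves it
unchanged if there is no such level. When $\cG$ is a singleton, $\rho_L$ is
therefore $\rho$ or one of the $\rho^\varepsilon$. A hat denotes evaluation at
the empirical law $\widehat P_n$ of an independent sample $Y_1,\ldots,Y_n$.
Thus $\widehat\rho$, $\widehat\rho^{\,\varepsilon}$ and $\widehat\rho_L$ are
law-invariant CREs.

Write $Q\preceq P$ for the stop-loss order, that is,
$\int_x^\infty S_Q\le\int_x^\infty S_P$ for all $x\ge0$. A \emph{model} is a
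non-empty set $\cP$ of laws on $[0,\infty)$ such that
\[
 Q\preceq P\in\cP\quad\Longrightarrow\quad Q\in\cP.
\]
Bounds on the support, on moments of order at least one, on Orlicz norms or on
any collection of expected shortfalls define models. So do their unions and
intersections. We always assume $\sup_{P\in\cP}\rho(P)<\infty$. The error of an
estimator $T$ at failure probability $\beta$ is
\[
 \err(T;\beta)=\inf\Bigl\{r\ge0:\sup_{P\in\cP}
                 \Pbb_P\bigl(|T-\rho(P)|>r\bigr)\le\beta\Bigr\}.
\]

Let $K\ge8$ be the absolute constant fixed in Lemma~\ref{lem:band}. Our standing
assumption on the sample size and the confidence level is
\begin{equation}\label{eq:standing}
 0<\delta\le\tfrac1{16},\qquad k:=\lceil K\log(n/\delta)\rceil<n/4,
 \qquad s:=k/n.
\end{equation}
Let $\Mall$ be the infimum of $\err(T;\delta)$ over all estimators, randomised
ones included. Let $\Mcoh$ be the infimum over law-invariant CREs. Put
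\[
 \chi=\sqrt{\frac{\log(n/\delta)}{\log(1/\delta)}},\qquad \cN=\chi\,\Mall.
\]
If $\delta\le n^{-a}$, then $\chi\le\sqrt{1+1/a}$, and $\cN$ has the order of
the unrestricted minimax error. The letter $C$ denotes absolute constants,
whose values may differ between occurrences.

\begin{maintheorem}\label{thm:domination}
Assume \eqref{eq:standing}. Let $R$ be a law-invariant CRE on $\R^n$, and put
\begin{equation}\label{eq:slope}
 L=\frac nk\,R\bigl(\ind_{\{1,\ldots,k\}}\bigr).
\end{equation}
Then $L\ge1$. For every law-invariant coherent risk $\rho$, every model on which
it is bounded, and every $0<\beta\le1/8$,
\[
 \err(\widehat\rho_L;\beta+2\delta^2)\le\err(R;\beta)+C\cN.
\]
\end{maintheorem}

The coefficient of $\err(R;\beta)$ is one, and $L$ depends on neither the risk,
the model nor $\beta$. So whenever coherence forces an error much larger than
$\cN$, floors lose nothing to first order, apart from the added failure
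probability $2\delta^2$.

The conflict between subadditivity and robustness was identified by Cont,
Deguest and Scandolo \cite{CDS}; Shapiro and Li \cite{ShapiroLi} give a recent
account in terms of contamination. These results are qualitative. Catoni
\cite{Catoni} uses rare large atoms to show that the error of the sample mean
can be polynomial in $1/\delta$, and we borrow this test in
Section~\ref{sec:models}. The closest quantitative work known to us is that of
Bartl and Eckstein \cite{BartlEckstein}. They prove the corresponding lower
bound for plug-in expected shortfall, and construct a sub-Gaussian alternative
without requiring it to be coherent. Bartl and Tangpi \cite{BartlTangpi} bound
the plug-in error for general law-invariant risks. Theorem~\ref{thm:domination}
differs from these results in comparing all law-invariant CREs, for all risks
and models.

To identify the minimax error, consider the \emph{rare losses}
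$\cP(t)=\{P\in\cP:S_P(0)\le t\}$, and put $\mu(t)=\sup_{P\in\cP(t)}m(P)$. With
$\overline Y$ the sample mean, define
\begin{gather*}
 \eta(\beta)=\inf\Bigl\{y\ge0:\sup_{P\in\cP(s/2)}
                    \Pbb_P(\overline Y>y)\le\beta\Bigr\},\\
 b(L)=\sup_{P\in\cP}\{\rho(P)-L\,m(P)\},\qquad
 \Psi(y)=\inf_{L\ge1}\max\{Ly,b(L)\}.
\end{gather*}
The functions $\mu$ and $\eta$ do not involve the risk, whereas $b$ and $\Psi$
do not involve sampling.

\begin{maintheorem}\label{thm:minimax}
Assume \eqref{eq:standing}. For every law-invariant coherent risk and every
model on which it is bounded,
\begin{equation}\label{eq:minimax}
 \Psi\bigl(\eta(\delta+\delta^2)\bigr)-C\cN\le\Mcoh
 \le\inf_{L\ge1}\err(\widehat\rho_L;\delta)
 \le\Psi\bigl(\eta(\delta-\delta^2)\bigr)+C\cN.
\end{equation}
Let $\varepsilon$ be the least $t\in[s,1]$ with
$\mu(t)\ge\eta(\delta+\delta^2)$, and let $\varepsilon=1$ if there is none. This
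level does not depend on $\rho$, and
\begin{equation}\label{eq:universal}
 \err(\widehat\rho^{\,\varepsilon};\delta)\le4\,\Mcoh+C\cN\le C\chi\,\Mcoh.
\end{equation}
\end{maintheorem}

Under a moment bound these quantities can be computed. For $1<p<\infty$, let
$p'=p/(p-1)$ and let $\mathcal B_p$ be the model of all laws on $[0,\infty)$
with $\int x^p\,dP\le1$.

\begin{maintheorem}\label{thm:moments}
Fix $p>1$ and $a>0$. Take $\cP=\mathcal B_p$ and $\delta=n^{-a}$, put
$y_n=n^{-1}(n/\delta)^{1/p}$, and let $n\to\infty$. Uniformly over all
law-invariant coherent risks bounded on $\mathcal B_p$,
\begin{align}
 \Mcoh&=(1+o(1))\inf_{L\ge1}\max\Bigl\{Ly_n,\
          \sup_{g\in\cG}\|(g'-L)_+\|_{p'}\Bigr\}+O(\Mall),
 \label{eq:moment-coh}\\
 \err(\widehat\rho;\delta)&=(1+o(1))\,c(1/n)(n/\delta)^{1/p}+O(\Mall).
 \label{eq:moment-plug}
\end{align}
The level in Theorem~\ref{thm:minimax} satisfies
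$n\varepsilon\sim\min\{n,\delta^{-1/(p-1)}\}$.

Suppose further that $a<p-1$ and that $\cG$ consists of $g(t)=t^\gamma$, where
$1/p<\gamma<\min\{1,1/2+1/p\}$. With $\theta=\gamma-1/p$ and
$I=\int_0^1(v^{\gamma-1}-1)^{p'}dv$,
\begin{equation}\label{eq:three-rates}
 \Mall\asymp\Bigl(\frac{\log n}{n}\Bigr)^{\theta},\qquad
 \Mcoh\sim\gamma I^{1-\gamma}\,n^{-\theta}\delta^{-\theta/(p-1)},\qquad
 \err(\widehat\rho;\delta)\sim n^{-\theta}\delta^{-1/p}.
\end{equation}
\end{maintheorem}

For $p=2$ the rule is thus to average about $1/\delta$ of the largest losses,
whatever the risk. Formula~\eqref{eq:moment-plug} measures the cost of
replication consistency. Indeed, a replication-consistent family of
law-invariant CREs is the plug-in family of some risk
\cite[Proposition~6.1]{Kania}. If the family is consistent for $\rho$ at every
bounded law, that risk is $\rho$, by the pointwise consistency of plug-in
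estimators \cite{Wozabal}. For $p=2$, $\gamma=3/4$ and $\delta=n^{-1/2}$, the
three errors in \eqref{eq:three-rates} become
\[
 \Mall\asymp(n^{-1}\log n)^{1/4},\qquad
 \Mcoh\sim\tfrac14\,3^{3/4}\,n^{-1/8},\qquad
 \err(\widehat\rho;\delta)\to1.
\]
Coherence need not be costly for lighter tails. On the Weibull scale,
Proposition~\ref{prop:weibull} places the transition exactly at exponential
tails.

At a fixed confidence level, $\chi$ has order $\sqrt{\log n}$. The last main
result shows that floors can lose this much.

\begin{maintheorem}\label{thm:sharp}
Let $\delta=1/16$ and $\cP=\{P:P\preceq P_0\}$, where
$S_{P_0}(x)=\min\{1,x^{-4}\}$. For every sufficiently large $n$ there is a risk
$\rho$, given by one distortion depending on $n$, such that
\[
 \Mcoh\le C\sqrt{\frac{\log n}{n}},\qquad\text{whereas}\qquad
 \err(T;\delta)\ge\frac{\log n}{C\sqrt n}
\]
for every estimator $T\le\widehat\rho$. This includes all
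$\widehat\rho^{\,\varepsilon}$ and $\widehat\rho_L$, even with $\varepsilon$ or
$L$ chosen from the data.
\end{maintheorem}

Section~\ref{sec:prelim} collects conventions and two basic inequalities.
Section~\ref{sec:bulk} controls the sample after its largest values are
truncated. Theorems~\ref{thm:domination} and~\ref{thm:minimax} are proved in
Section~\ref{sec:main}. Section~\ref{sec:models} treats moment and Weibull
models, and Section~\ref{sec:fixed} constructs the example in
Theorem~\ref{thm:sharp}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Risk conventions and quantiles}

Every law-invariant coherent risk on $L^\infty[0,1]$ has a representation
\eqref{eq:kusuoka} on non-negative losses \cite{JST,Kusuoka}. We fix one such
family $\cG$ and use the same formula for unbounded losses. By monotone
convergence, $\rho$ remains monotone, positively homogeneous and subadditive. We
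apply it to random variables through their laws. Taking the minimum of two
distortions, as in the definition of $\rho_L$, is the inf-convolution familiar
from risk sharing \cite{JSTsharing}.

For a distortion $g$, the ratio $g(t)/t$ is non-increasing. Hence, for
$\lambda\ge1$,
\begin{equation}\label{eq:star}
 S_Q\le\lambda S_P\quad\Longrightarrow\quad\rho(Q)\le\lambda\rho(P).
\end{equation}
We write $\Omega(t)=\sup_{P\in\cP(t)}\rho(P)$ for the largest risk of a rare
loss. The infima defining $\err$ and $\eta$ are attained when finite, by right
continuity of tail probabilities. Markov's inequality and $m\le\rho$ show that
$\eta$ is finite.

Quantiles are taken in decreasing order:
$q_P(u)=\inf\{x\ge0:S_P(x)\le u\}$. Thus $q_P(u)>x$ if and only if $u<S_P(x)$,
and
\[
 \int_0^\infty g(S_P(x))\,dx=\int_0^1g'(u)q_P(u)\,du,\qquad
 \int_0^tq_P(u)\,du=\min_{x\ge0}\Bigl\{tx+\int_x^\infty S_P\Bigr\}.
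\]
Unless stated otherwise, we realise a sample from $P$ as $Y_i=q_P(U_i)$, with
$U_1,\ldots,U_n$ independent and uniform on $(0,1)$. If
$G_n(t)=n^{-1}\#\{i:U_i<t\}$, then $S_{\widehat P_n}=G_n\circ S_P$.

Let $P\in\cP$. If $S_Q\le S_P$, then $Q\in\cP$. If only $S_Q\le2S_P$ and $Z$ has
law $Q$, then the law of $Z/2$ belongs to $\cP$, because
\begin{equation}\label{eq:halving}
 \int_x^\infty S_Q(2y)\,dy\le\int_{2x}^\infty S_P\le\int_x^\infty S_P.
\end{equation}

\subsection{Coherent risk estimators}

\begin{definition}
A map $R:\R^n\to\R$ is a \emph{CRE} if it is non-decreasing in each coordinate,
positively homogeneous and subadditive, and $R(y+z\ind)=R(y)+z$ for $z\in\R$. It
is \emph{law invariant} if it is invariant under permutations of the
coordinates.
\end{definition}

The following majorisation argument is elementary. Its point is that one slope
gives a lower bound on sparse samples and an upper bound on samples with a flat
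top.

\begin{lemma}\label{lem:slope}
Let $R$ be a law-invariant CRE and define $L$ by \eqref{eq:slope}. Then $L\ge1$.
For $y\in[0,\infty)^n$ with mean $\overline y$, the following hold.
\begin{enumerate}
 \item If at most $k$ coordinates of $y$ are non-zero, then
       $R(y)\ge L\overline y$.
 \item If at least $k$ coordinates of $y$ equal $\max_iy_i$, then
       $R(y)\le L\overline y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), choose a $k$-element set $A$ containing the support of $y$. The average
of $y$ over the permutations of $A$ is $(n\overline y/k)\ind_A$. Convexity and
law invariance give $R(y)\ge(n\overline y/k)R(\ind_A)=L\overline y$.

If $|A|\ge k$, then $\ind_A$ is $|A|/k$ times the average of the indicators of
its $k$-element subsets. Hence $R(\ind_A)\le L|A|/n$. Taking all coordinates
gives $L\ge1$. A vector as in (2) is a non-negative combination of indicators of
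its upper level sets, each with at least $k$ elements. Sublinearity proves (2).
\end{proof}

\subsection{A testing bound}

Let $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ be the squared Hellinger distance.
Bounding minimax errors by a Hellinger modulus is the method of Donoho and Liu
\cite{DonohoLiu}. We need the following form of it. From now on
\eqref{eq:standing} is in force, and $\ell=\log(1/\delta)$.

\begin{lemma}\label{lem:testing}
If $P\in\cP$ and $S_Q,S_{Q'}\le2S_P$, then
\[
 |\rho(Q)-\rho(Q')|\le C\bigl(1+h(Q,Q')/\sqrt s\bigr)\cN.
\]
In particular,
\begin{equation}\label{eq:omega-small}
 \Omega(4s)\le C\cN,\qquad\sqrt s\,\Omega(1)\le C\cN.
\end{equation}
\end{lemma}

\begin{proof}
First take $P_1,P_2\in\cP$ with $h^2(P_1,P_2)\le\ell/(4n)$. Since $\ell\le n$,
Le Cam's inequality \cite[Lemma~2.3]{Tsybakov} gives
\[
 \int\min\{dP_1^{\otimes n},dP_2^{\otimes n}\}
 \ge\tfrac12\Bigl(1-\frac{\ell}{8n}\Bigr)^{2n}>\tfrac12\sqrt\delta\ge2\delta.
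\]
No estimator, randomised or not, can then lie in two disjoint intervals with
probability at least $1-\delta$ under the respective laws. Thus
$|\rho(P_1)-\rho(P_2)|\le2\Mall$.

Now put $h=h(Q,Q')$, and let $f_0,f_1$ be the square roots of the densities of
$Q,Q'$ with respect to $Q+Q'$. For $0\le v\le1$, the density
$((1-v)f_0+vf_1)^2$ is at most $(1-v)f_0^2+vf_1^2$ and has mass $1-v(1-v)h^2$.
Put the missing mass at zero to obtain a law $Q_v$ with $S_{Q_v}\le2S_P$.
Merging atoms does not increase the Hellinger distance, so
\[
 h(Q_v,Q_w)\le h\,|z_v-z_w|,\qquad z_v=\bigl(v,\sqrt{v(1-v)}\bigr)\in\R^2.
\]
The points $z_v$ trace a semicircle of length $\pi/2$. We can therefore pass
from $Q$ to $Q'$ in $\lceil\pi h\sqrt{n/\ell}\,\rceil$ steps of squared length at
most $\ell/(4n)$. By \eqref{eq:halving} and homogeneity, each step changes the
risk by at most $4\Mall$. Since $\sqrt{n/\ell}\le C\chi/\sqrt s$, the first
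assertion follows. For \eqref{eq:omega-small}, compare $P\in\cP(t)$ with the
point mass at zero; their squared distance is at most $2t$.
\end{proof}

\section{The truncated sample}\label{sec:bulk}

\subsection{A band of small Hellinger width}

We enclose $G_n$ in a band whose width is adapted to the sample at each dyadic
scale. This adaptation makes $\log n$ and $\ell$ enter through their sum.

\begin{lemma}\label{lem:band}
If the absolute constant $K$ is large enough, there is an event $E$, determined
by $U_1,\ldots,U_n$, with $\Pbb(E)\ge1-\delta^2$ and the following property. On
$E$ there is a step function $f:(0,1)\to[0,1/2]$ such that
\[
 \int_0^1f^2\le s,\qquad |G_n(t)-t|\le\int_0^tf\quad(s/4\le t\le1).
\]
In particular, on $E$ at most $k$ of the $U_i$ lie in $(0,s/2)$, and at least $k$
lie in $[s/2,4s)$.
\end{lemma}

\begin{proof}
Put $t_j=2^{-j}$ for $0\le j\le J$, where $s/4\le t_J<s/2$. Then
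$J+1\le\log_2n$. Define
\[
 \Delta_j=\sup_{t\le t_j}|G_n(t)-t|,\qquad
 D=\Bigl(\sum_{j=0}^J\Delta_j^2/t_j\Bigr)^{1/2}.
\]
Symmetrisation, followed by Doob's $L^2$ inequality for the random signs, gives
$\E\Delta_j^2\le16t_j/n$. Hence $\E D\le4\sqrt{(J+1)/n}$. Moreover, $D$ is the
supremum of $|n^{-1}\sum_i\psi(U_i)-\int_0^1\psi|$ over the functions
\[
 \psi=\sum_{j=0}^J\alpha_jt_j^{-1/2}\ind_{(0,u_j)},\qquad
 \sum_j\alpha_j^2\le1,\quad 0\le u_j\le t_j,
\]
and rational parameters suffice. These functions satisfy
\begin{equation}\label{eq:psi}
 \|\psi\|_2^2\le\sum_{i,j}|\alpha_i\alpha_j|2^{-|i-j|/2}\le6,\qquad
 \|\psi\|_\infty\le\Bigl(\sum_jt_j^{-1}\Bigr)^{1/2}\le\frac3{\sqrt s}.
\end{equation}
Talagrand's inequality \cite[Theorem~12.5]{BLM} bounds such a supremum, with
probability at least $1-e^{-x}$, by an absolute multiple of
\[
 \E D+\sup_\psi\|\psi\|_2\sqrt{x/n}+\sup_\psi\|\psi\|_\infty\,x/n.
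\]
Take $x=2\ell$. Both $\log n$ and $\ell$ are at most $ns/K$, so the resulting
bound is at most $C_0\sqrt{s/K}$, with $C_0$ independent of $K$. Fix $K\ge8$ with
$C_0/\sqrt K\le1/12$, and let $E=\{D\le\sqrt s/12\}$.

On $E$, set $f=\sum_j2\Delta_jt_j^{-1}\ind_{(0,t_j/2)}$. This is $2D$ times one
of the functions $\psi$. Thus \eqref{eq:psi} gives $f\le1/2$ and $\int f^2\le s$.
For $t_j/2\le t\le t_j$ we have $\int_0^tf\ge\Delta_j\ge|G_n(t)-t|$, and these
intervals cover $[s/4,1]$. Finally, $f\le1/2$ gives $G_n(s/2)\le3s/4$ and
$G_n(4s)\ge2s$, which proves the two counts.
\end{proof}

\subsection{Comparison with the population risk}

\begin{lemma}\label{lem:bulk}
Let $P\in\cP$ and $\tau=q_P(s/4)$, and let $\widehat P_n^{\,\tau}$ be the
empirical law of the $Y_i\wedge\tau$. On $E$,
\[
 \rho(\widehat P_n^{\,\tau})\le\rho(P)+C\cN,
\]
and there is $Q\in\cP$ with $S_Q\le S_{\widehat P_n}$ and
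$\rho(Q)\ge\rho(P)-C\cN$.
\end{lemma}

\begin{proof}
Let $P^\tau$ be the law of $Y_1\wedge\tau$, and put $S=S_{P^\tau}$. The law of
$(Y_1-\tau)_+$ lies in $\cP(s/4)$. Subadditivity and \eqref{eq:omega-small}
therefore give $0\le\rho(P)-\rho(P^\tau)\le C\cN$.

Put $F(t)=\int_0^tf$ and $\bar f=F(1)\le\min\{1/2,\sqrt s\}$. Consider the
probability densities $d^\pm=(1\pm f)/(1\pm\bar f)$ on $(0,1)$, and let $P^\pm$
be their images under $q_P\wedge\tau$. Since $d^\pm\le2$, we have
$S_{P^\pm}\le2S_P$. Also,
\[
 h^2(P^\pm,P^\tau)\le\|d^\pm-1\|_2^2\le4\|f-\bar f\|_2^2\le4s.
\]
Lemma~\ref{lem:testing} now gives $|\rho(P^\pm)-\rho(P)|\le C\cN$. By
\eqref{eq:star} and \eqref{eq:omega-small}, we also have
$\bar f\rho(P^\pm)\le2\sqrt s\,\Omega(1)\le C\cN$.

Every non-zero value of $S$ exceeds $s/4$. Lemma~\ref{lem:band} thus yields
\[
 (1-\bar f)S_{P^-}=S-F\circ S\le S_{\widehat P_n^{\,\tau}}
 \le S+F\circ S=(1+\bar f)S_{P^+}.
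\]
By \eqref{eq:star}, $\rho(\widehat P_n^{\,\tau})\le(1+\bar f)\rho(P^+)$, which
proves the first assertion. Define $Q$ by $S_Q=(1-\bar f)S_{P^-}$. Then
$S_Q\le S_P$, so $Q\in\cP$. Moreover $S_Q\le S_{\widehat P_n}$, and
\eqref{eq:star} gives $\rho(Q)\ge(1-\bar f)\rho(P^-)$.
\end{proof}

\section{Domination and the minimax error}\label{sec:main}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
Let $R$ be a law-invariant CRE with slope $L$ as in \eqref{eq:slope}. For
$0<\beta\le1/8$,
\[
 \max\{L\eta(\beta+\delta^2),\,b(L)\}\le\err(R;\beta)+\Omega(4s).
\]
\end{proposition}

\begin{proof}
Put $r=\err(R;\beta)$, which we may assume finite. Let $P\in\cP(s/2)$. On $E$ the
sample has at most $k$ non-zero entries, so Lemma~\ref{lem:slope}(1) applies.
With probability at least $1-\beta-\delta^2$,
\[
 L\overline Y\le R(Y_1,\ldots,Y_n)\le\rho(P)+r\le\Omega(4s)+r.
\]
This proves the bound on $L\eta(\beta+\delta^2)$.

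Now let $P\in\cP$ be arbitrary. Put
\[
 \tau=q_P(4s),\qquad v=(q_P\wedge\tau)\ind_{[s/2,1)},\qquad V_i=v(U_i).
\]
The common law $P'$ of the $V_i$ belongs to $\cP$. We have
$\tau\ind_{(0,s/2)}\le q_P-v\le q_P\ind_{(0,4s)}$, and hence
\begin{equation}\label{eq:flattened}
 m(P')+s\tau/2\le m(P),\qquad\rho(P)\le\rho(P')+\Omega(4s).
\end{equation}

We claim that $\Pbb(\overline V\le m(P))\ge1/4$. Let $w$ be the standard
deviation of $\sum_iV_i$. The case $w=0$ is trivial. If $0<w\le k\tau/2$,
Cantelli's inequality and \eqref{eq:flattened} give probability at least $1/2$.
If $w>k\tau/2$, then $0\le V_i\le\tau$ and the Berry--Esseen theorem, with
constant one, give
\[
 \Pbb\bigl(\overline V\le m(P')\bigr)\ge\frac12-\frac\tau w
 \ge\frac12-\frac2k\ge\frac14.
\]

Since $\beta+\delta^2<1/4$, some outcome in $E$ satisfies both
$\overline V\le m(P)$ and $R(V_1,\ldots,V_n)\ge\rho(P')-r$. On $E$, at least $k$
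of the $V_i$ take the largest possible value $\tau$. At this outcome,
Lemma~\ref{lem:slope}(2) gives
\[
 \rho(P')-r\le R(V_1,\ldots,V_n)\le L\overline V\le L\,m(P).
\]
By \eqref{eq:flattened}, $\rho(P)-L\,m(P)\le r+\Omega(4s)$. Take the supremum
over $P$.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
Let $\sigma\le\rho$ be a risk of the form \eqref{eq:kusuoka}. Suppose that
$\rho-\sigma\le B$ on $\cP$, and that $\sigma\le L\,m$ on empirical laws of $n$
non-negative losses. Then, for $0<\beta\le1/2$,
\begin{align}
 \err(\widehat\sigma;\beta+\delta^2)&\le\max\{B,\,L\eta(\beta)\}+C\cN,
 \label{eq:upper-one}\\
 \err(\widehat\sigma;\delta)&\le\max\{B,\,2L\eta(\delta+\delta^2)\}+C\cN.
 \label{eq:upper-two}
\end{align}
The hypotheses hold for $\sigma=\rho_L$ with $B=b(L)$. They also hold for
$\sigma=\rho^\varepsilon$ with $L=c(\varepsilon)/\varepsilon$ and
$B=\Omega(\varepsilon)$.
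\end{proposition}

\begin{proof}
Fix $P\in\cP$, and take $\tau$ and $Q$ from Lemma~\ref{lem:bulk}. Put
$Z_i=(Y_i-\tau)_+$. On $E$, monotonicity and subadditivity give
\begin{align*}
 \widehat\sigma&\ge\sigma(Q)\ge\rho(Q)-B\ge\rho(P)-B-C\cN,\\
 \widehat\sigma&\le\rho(\widehat P_n^{\,\tau})+L\overline Z
                \le\rho(P)+L\overline Z+C\cN.
\end{align*}
The law of $Z_1$ lies in $\cP(s/4)$. Hence
$\Pbb(\overline Z>\eta(\beta))\le\beta$, which proves \eqref{eq:upper-one}.

For \eqref{eq:upper-two}, put $\eta_*=\eta(\delta+\delta^2)$ and
$w=\Pbb(\overline Z>2\eta_*)$. Let $(Z_i')$ be an independent copy of $(Z_i)$. By
convexity, $(Z_1+Z_1')/2$ is below $Z_1$ in the stop-loss order, so its law lies
in $\cP(s/2)$. The corresponding sample mean exceeds $\eta_*$ whenever
$\overline Z$ or $\overline{Z'}$ exceeds $2\eta_*$. Thus
$2w-w^2\le\delta+\delta^2$, and so
$w\le\frac23(\delta+\delta^2)\le\delta-\delta^2$. This proves
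\eqref{eq:upper-two}.

For the two examples, only the values of $B$ need proof. Fix $g\in\cG$ and
$P\in\cP$. Since $g(t)/t$ is non-increasing, the function $g(S_P)-LS_P$ is either
never positive, or non-positive before some point $x_0$ and non-negative after
it. In the second case,
\[
 \int_0^\infty\bigl(g(S_P)-LS_P\bigr)_+
 =\int_{x_0}^\infty\bigl(g(S_P)-LS_P\bigr)\le b(L),
\]
because the law of $(Y_1-x_0)_+$ belongs to $\cP$. Hence
$\rho(P)-\rho_L(P)\le b(L)$. The floor at $\varepsilon$ changes $g(S_P(x))$ only
for $x\ge q_P(\varepsilon)$. It therefore lowers the integral by at most
$\rho((Y_1-q_P(\varepsilon))_+)\le\Omega(\varepsilon)$.
\end{proof}

\subsection{Optimality of floors}

\begin{proof}[Proof of Theorem~\ref{thm:domination}]
Lemma~\ref{lem:slope} gives $L\ge1$. Apply \eqref{eq:upper-one} with
$\beta+\delta^2$ in place of $\beta$, and then Proposition~\ref{prop:lower} and
\eqref{eq:omega-small}. We obtain
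\[
 \err(\widehat\rho_L;\beta+2\delta^2)
 \le\max\{b(L),\,L\eta(\beta+\delta^2)\}+C\cN\le\err(R;\beta)+C\cN.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The first inequality in \eqref{eq:minimax} follows from
Proposition~\ref{prop:lower} with $\beta=\delta$ and from
\eqref{eq:omega-small}. The second holds because $\widehat\rho_L$ is a
law-invariant CRE. The third is \eqref{eq:upper-one} with
$\beta=\delta-\delta^2$.

Put $\eta_*=\eta(\delta+\delta^2)$. We have $\mu(t)=\sup_{P\in\cP}\int_0^tq_P$.
Thus $\mu$ is non-decreasing and $\mu(t)/t$ is non-increasing. It follows that
$\mu$ is continuous on $(0,1]$, so $\varepsilon$ is well defined. For
$P\in\cP(t)$ and $g\in\cG$, concavity gives $g(S_P)\ge S_P\,g(t)/t$. Together
with the definition of $b$, this shows that
\begin{equation}\label{eq:omega-mu}
 \frac{c(t)}t\,\mu(t)\le\Omega(t)\le b(L)+L\mu(t)\qquad(0<t\le1,\ L\ge1).
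\end{equation}
Either $\mu(\varepsilon)\ge\eta_*$ or $\varepsilon=1$. In both cases,
$\eta_*c(\varepsilon)/\varepsilon\le\max\{\Omega(\varepsilon),\eta_*\}$. Hence
\eqref{eq:upper-two} gives
\[
 \err(\widehat\rho^{\,\varepsilon};\delta)
 \le2\max\{\Omega(\varepsilon),\eta_*\}+C\cN.
\]
Clearly $\eta_*\le\Psi(\eta_*)$. If $\varepsilon=s$, then
$\Omega(\varepsilon)\le C\cN$. If $\varepsilon>s$, continuity gives
$\mu(\varepsilon)\le\eta_*$, and \eqref{eq:omega-mu} gives
$\Omega(\varepsilon)\le2\Psi(\eta_*)$. The error is therefore at most
$4\Psi(\eta_*)+C\cN$. Now \eqref{eq:minimax} and $\Mall\le\Mcoh$ prove
\eqref{eq:universal}.
\end{proof}

\section{Explicit models}\label{sec:models}

\subsection{A moment bound}

\begin{proof}[Proof of Theorem~\ref{thm:moments}: general risks]
For large $n$, \eqref{eq:standing} holds, $k=O(\log n)$ and $\cN=O(\Mall)$. We
first show that $\eta(\beta)\sim y_n$ for $\beta=\delta\pm\delta^2$.

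Put $t=-n^{-1}\log(1-\beta)$. Let $P_t$ have mass $t$ at $t^{-1/p}$ and its
remaining mass at zero. Then $P_t\in\cP(s/2)$. A sample from $P_t$ has a non-zero
entry with probability $1-(1-t)^n>\beta$. Hence
$\eta(\beta)\ge t^{-1/p}/n\sim y_n$.

Conversely, let $P\in\cP(s/2)$. By Markov's inequality, each observation exceeds
$(n/w)^{1/p}$ with probability at most $w/n$. So the largest observation exceeds
this value with probability at most $w$, and the second largest with probability
at most $w^2$. Use $w_1=\beta-\delta^2-\delta^{3/2}\sim\delta$ for the largest and
$w_2=\delta^{3/4}$ for the second largest. On $E$ at most $k$ observations are
non-zero. Consequently
\[
 n\eta(\beta)\le(n/w_1)^{1/p}+k(n/w_2)^{1/p}\sim ny_n,
\]
since $k\delta^{1/(4p)}\to0$.

H\"older's inequality gives $\mu(t)=t^{1/p'}$ and
\[
 b(L)=\sup_{g\in\cG}\ \sup_{P\in\mathcal B_p}\int_0^1(g'-L)q_P
     =\sup_{g\in\cG}\|(g'-L)_+\|_{p'}.
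\]
Here equality holds because $(g'-L)_+^{p'-1}$ and its truncations are
non-increasing, and hence are quantile functions. The function $\Psi$ is
non-decreasing, and $\Psi(\lambda y)\le\lambda\Psi(y)$ for $\lambda\ge1$. Thus
\eqref{eq:minimax} gives \eqref{eq:moment-coh}, uniformly in $\rho$. The
assertion about $\varepsilon$ follows from $ny_n^{p'}=\delta^{-1/(p-1)}$, which
grows faster than $k$.

The non-zero values of an empirical survival function are at least $1/n$.
Therefore $\rho\le nc(1/n)\,m$ on empirical laws. Apply \eqref{eq:upper-one} with
$\sigma=\rho$, $B=0$ and $\beta=\delta-\delta^2$ to obtain the upper bound in
\eqref{eq:moment-plug}. For the lower bound, take $P_t$ with
$t=-n^{-1}\log(1-\delta)$. With probability greater than $\delta$ we have
$\widehat\rho\ge c(1/n)t^{-1/p}$, whereas $\rho(P_t)\le\Omega(s)=O(\Mall)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}: power distortions]
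The two-point law $P_s$ gives $\Omega(s)\ge s^\theta$. By
\eqref{eq:omega-small}, $s^\theta=O(\Mall)$. For the converse, put $M=s^{-1/p}$
and use the estimator $\int_0^MS_{\widehat P_n}(x)^\gamma\,dx$. On $E$, the
Cauchy--Schwarz inequality gives $|G_n(t)-t|\le\sqrt{st}$ for $t\ge s/4$. For
these $t$,
\[
 |G_n(t)^\gamma-t^\gamma|\le t^{\gamma-1}|G_n(t)-t|\le\sqrt s\,t^{\gamma-1/2}.
\]
For $t<s/4$ the left side is at most $s^\gamma$. Substitute $t=S_P(x)\le x^{-p}$.
The error in the integrand is at most $2s^\gamma$ if $\gamma\le1/2$, and at most
$s^\gamma+\sqrt s\,x^{-p(\gamma-1/2)}$ otherwise. Since $p(\gamma-1/2)<1$, its
integral over $[0,M]$ is $O(s^\theta)$. The omitted part of the risk is at most
$\int_M^\infty x^{-p\gamma}dx=O(s^\theta)$. Thus $\Mall\asymp s^\theta$.

For $L=\gamma u^{\gamma-1}$ with $u\le1$, a change of variables gives
$b(L)=L(uI)^{1/p'}$. As $L$ increases, $Ly$ increases and $b(L)$ decreases. For
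small $y$ they meet at $u=y^{p'}/I$, where $L\ge1$. Hence
\[
 \Psi(y)=\gamma I^{1-\gamma}y^{p'\theta}.
\]
The condition $a<p-1$ gives $y_n\to0$. Finally, $s^\theta$ is negligible compared
with both $y_n^{p'\theta}$ and $n^{-\theta}\delta^{-1/p}$. So
\eqref{eq:moment-coh} and \eqref{eq:moment-plug} yield \eqref{eq:three-rates}.
\end{proof}

\subsection{Weibull tails}

\begin{proposition}\label{prop:weibull}
Let $\nu>0$ and $\cP=\{P:P\preceq W_\nu\}$, where $S_{W_\nu}(x)=\exp(-x^\nu)$.
\begin{enumerate}
 \item If $\nu\ge1$ and \eqref{eq:standing} holds, then
       $\Mcoh\le\err(\widehat\rho^{\,s};\delta)\le C\chi\,\Mall$ for every
       law-invariant coherent risk bounded on $\cP$.
 \item If $\nu<1$, let $\rho$ be the mean and $\delta=\exp(-n^\zeta)$, where
       $\nu/(2-\nu)<\zeta<1$. Then $\chi\to1$ and $\Mcoh/\Mall\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), put $\tau=q_{W_\nu}(s)\ge1$. Since $(\tau+x)^\nu\ge\tau^\nu+x$, we have
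$S_{W_\nu}(\tau+x)\le se^{-x}$. Expectations of increasing convex functions are
monotone in the stop-loss order. Hence $\E_P\exp((Y_1-\tau)_+/2)\le1+s$ for every
$P\in\cP$, and
\[
 \Pbb_P\Bigl(\sum_i(Y_i-\tau)_+>4k\Bigr)\le e^{-2k}(1+s)^n\le e^{-k}\le\delta.
\]
For $P\in\cP(s/2)$, at most $k$ observations are non-zero on $E$. It follows that
\[
 \eta(\delta+\delta^2)\le s\tau+4s\le5\mu(s).
\]
By \eqref{eq:upper-two} and \eqref{eq:omega-mu}, the error of
$\widehat\rho^{\,s}$ is at most $10\,\Omega(s)+C\cN\le C\cN$.

For (2), let $t=2\delta/n$, and consider the law with mass $t$ at $q_{W_\nu}(t)$
and its remaining mass at zero. Its sample has a non-zero entry with probability
at least $1-e^{-2\delta}>\delta+\delta^2$. Hence
$\eta(\delta+\delta^2)\ge\ell^{1/\nu}/n$, and \eqref{eq:minimax} gives
$\Mcoh\ge\ell^{1/\nu}/n-C\cN$. Variances are bounded on $\cP$, so the
median-of-means estimator gives $\Mall=O(\sqrt{\ell/n})$
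\cite[Theorem~2]{LugosiMendelson}. With $\ell=n^\zeta$, the ratio
$\ell^{1/\nu-1/2}/\sqrt n$ tends to infinity.
\end{proof}

\section{A fixed confidence level}\label{sec:fixed}

\subsection{An example with many tail levels}

The risk below is the expected value of a coherent estimator, that is, a
mini-batch risk form in the sense of Dentcheva and Ruszczy\'nski \cite{DR}. We
choose it so that the plug-in bias accumulates over about $\log n$ tail levels.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $(\mathsf B\varphi)(t)=\E\varphi(X/n)$, with $X\sim\operatorname{Bin}(n,t)$,
be the Bernstein operator. It maps distortions to distortions, and
$\mathsf B\varphi\le\varphi$ for concave $\varphi$. Put
\[
 t_j=16^{-j},\qquad\varphi_j(t)=\min\{t,t_j\},\qquad
 g_0=7\sum_{j\ge1}2^j\varphi_j,\qquad g=\mathsf Bg_0.
\]
Then $g_0$ is a distortion with $g_0'(t)\le14t^{-1/4}$, so
$g(t)\le g_0(t)\le Ct^{3/4}$. Let $\rho$ have distortion $g$, and let $R$ be the
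plug-in estimator for the distortion $g_0$. This is a law-invariant CRE, and
Tonelli's theorem gives $\E_PR=\rho(P)$. For $P\in\cP$ we have
\[
 q_P(u)\le\frac1u\int_0^uq_P\le\frac1u\int_0^uq_{P_0}=\tfrac43u^{-1/4}.
\]
In particular, $\rho$ is bounded on $\cP$.

Write $Y_{(1)}\ge\cdots\ge Y_{(n)}$ for the ordered sample. Both $R$ and
$\widehat\rho$ have the form $\sum_iw_iY_{(i)}$, with non-increasing weights
satisfying $0\le w_i\le g_0(i/n)/i\le Cn^{-3/4}i^{-1/4}$. Such a statistic is the
maximum over all assignments of the weights to the observations. Replacing
$Y_{(i)}$ by zero therefore lowers it by an amount between $0$ and $w_iY_{(i)}$.
The beta distribution of uniform order statistics gives
\[
 \E Y_{(i)}^2\le\frac{16}9\,
 \frac{\Gamma(i-\frac12)\Gamma(n+1)}{\Gamma(i)\Gamma(n+\frac12)}\le C\sqrt{n/i}.
\]
By the Efron--Stein inequality \cite[Theorem~3.1]{BLM}, both statistics have
variance at most
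\begin{equation}\label{eq:variance}
 \sum_{i=1}^nw_i^2\,\E Y_{(i)}^2\le\frac{C\log n}n,
\end{equation}
uniformly on $\cP$. Chebyshev's inequality for $R$ proves the bound on $\Mcoh$.

Define $P_1$ by $S_{P_1}=1$ on $[0,1)$ and $S_{P_1}=t_j$ on $[2^{j-1},2^j)$. Then
$S_{P_1}\le S_{P_0}$, so $P_1\in\cP$. Each function
$\mathsf B\varphi_j-\mathsf B^2\varphi_j$ is non-negative. Keeping only the $j$th
summand on the $j$th interval, we obtain
\begin{equation}\label{eq:bias}
 \rho(P_1)-\E_{P_1}\widehat\rho
 =\int_0^\infty(\mathsf Bg_0-\mathsf B^2g_0)(S_{P_1}(x))\,dx
 \ge\frac72\sum_{j\ge1}4^j(\mathsf B\varphi_j-\mathsf B^2\varphi_j)(t_j).
\end{equation}
Let $X\sim\operatorname{Bin}(n,t_j)$ and, given $X$, let
$X'\sim\operatorname{Bin}(n,X/n)$. The two variables have the same mean, and
$\min\{x,t\}=(x+t-|x-t|)/2$. Hence
\[
 (\mathsf B\varphi_j-\mathsf B^2\varphi_j)(t_j)
 =\frac{\E|X'-nt_j|-\E|X-nt_j|}{2n}.
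\]
Put $w=\sqrt{nt_j(1-t_j)}$, so that $\E|X-nt_j|\le w$. Consider any sequence of
pairs $(n,j)$ with $nt_j\to\infty$. Apply the central limit theorem to $X$ and
then conditionally to $X'$. It shows that $(X-nt_j,X'-X)/w$ converges in law to a
pair of independent standard normal variables. By Fatou's lemma,
\[
 \liminf\E|X'-nt_j|/w\ge2/\sqrt\pi>1.
\]
There is therefore an absolute constant $N_0$ such that the $j$th term in
\eqref{eq:bias} is at least $1/(C\sqrt n)$ whenever $nt_j\ge N_0$. For large $n$,
at least $(\log n)/C$ indices have this property. Thus the left side of
\eqref{eq:bias} is at least $\log n/(C\sqrt n)$.

By \eqref{eq:variance} and Chebyshev's inequality, $\widehat\rho$ falls below
$\rho(P_1)$ by at least half this amount with probability tending to one. The
same then holds for every $T\le\widehat\rho$.
\end{proof}

\subsection{Limits of the results}

The lower bound uses permutation invariance, and we make no claim about CREs
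without it. Losses are non-negative, although cash additivity allows any common
lower bound. The level in Theorem~\ref{thm:minimax} uses knowledge of the model
and of $\delta$; we do not study its selection from the data. The absolute
constants, including $K$, have not been optimised.

\end{document}
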